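# Online Variance Reduction with Learned Minibatches

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling the points of a minibatch jointly can reduce the variance of stochastic gradients far below what importance sampling achieves. Existing guarantees, however, need the similarities between points to be supplied in advance. We show that they can be learned during the optimization. Our unbiased sampler, VRS, reads $O(b)$ of the $n$ gradients per round. Against an adaptive adversary with bounded gradients, it matches the cumulative variance of the best size-$b$ determinantal process, stratified design or importance sampler in hindsight, up to an additive $O(n/b)$ that is independent of the number of rounds. VRS in fact attains a stronger benchmark, given by the distance of the gradient histories to a $b$-dimensional subspace. The additive term is optimal for this benchmark. Moreover, up to a logarithmic factor in the batch size, no linear unbiased design beats the benchmark on all subsets of the data. We also give a variant whose expected time per round is nearly independent of $n$.

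## 1 Introduction

Empirical Risk Minimization (ERM) asks for a parameter $\theta$ minimizing $\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta)$, where $\ell_i$ is the loss on the $i$-th datapoint. Solvers such as SGD estimate the gradient from a small minibatch, and the variance of this estimate limits their progress. Adaptive importance sampling lowers the variance by learning which points have *large* gradients. It does not learn which points have *similar* gradients.

**Why learn the minibatch?** Suppose that the data consists of $b$ groups of identical points. One point from each group then gives the exact gradient, whereas $b$ independent draws generally leave a variance of order $1/b$. Gains of this kind call for distributions over *sets* of points.

Borsos et al. (2019) brought similarities and sets into online variance reduction. Their user supplies $k$ sampling distributions, for example Determinantal Point Processes (DPPs), and their algorithm learns the mixture weights with regret $\tilde O(T^{4/5})$. The result can only be as good as the supplied distributions, and they leave the construction of good ones open. Treating all $\binom nb$ sets as separate actions removes the need for a prior, but has an exponential cost.

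In this work we ask: without any prior knowledge, how small can the variance of a minibatch be made, and what does it cost to learn such a minibatch? The answer is governed by $\rho_b$, the average distance of the points' gradient histories to the best $b$-dimensional subspace. Writing $L$ for a bound on the squared gradient norms, we:

- propose a sampler with batch size $O(b)$ and expected cumulative variance $O\big((\mathbb E\rho_b^2+Ln)/b\big)$, under partial feedback and against an adaptive adversary (Theorem 9);
- deduce that, with a batch larger by a constant factor, its regret against *all* DPPs, stratified designs and importance samplers of size $b$ is $O(Ln/b)$ for every horizon (Corollary 10);
- give a variant whose expected time per round depends on $n$ only through $\log\log n$ (Theorem 11);
- prove lower bounds for both terms of the guarantee (Theorems 12 and 13).

**Related Work:** Namkoong et al. (2017), Salehi et al. (2017) and Borsos et al. (2018) treat importance sampling as a bandit problem. The last of these obtains regret $\tilde O(n^{1/3}T^{2/3})$ against all distributions over single points. El Hanchi and Stephens (2020) bound the dynamic regret along SGD trajectories. They also propose a minibatch estimator, for which a regret bound is left open. Theorem 1 shows that fixed importance samplers, including the mixtures over sets of Borsos et al. (2019), cannot exploit structure beyond rank one.

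Dependent minibatches have been built from strata (Zhao and Zhang, 2014) and from DPPs (Zhang et al., 2017; Bardenet et al., 2021; Tran et al., 2026a,b). Cohen-Addad et al. (2026) use low-rank structure for data selection. These constructions start from a known geometry of the data. Faghri et al. (2020) adapt strata by clustering gradients. To our knowledge, no previous sampler provably competes with all DPPs in hindsight at a cost polynomial in $n$.

Learning a subspace is the subject of online PCA (Warmuth and Kuzmin, 2008), studied with partially observed i.i.d. vectors by Gonen et al. (2016). We have to learn a subspace and sampling probabilities together. Our benchmark is the $\ell_1$ subspace approximation cost, which is NP-hard to compute (see Woodruff and Yasuda, 2025). We credit the tools that we borrow where they are used.

## 2 Problem Setup

In round $t$, point $i$ has a vector $g_t(i)\in\mathbb R^d$, for example $\nabla\ell_i(\theta_t)$. Scalar losses are the case $d=1$. Let $X_t$ be the matrix with rows $g_t(i)$, and let $\bar g_t$ be their mean. We regard the solver as an adversary that may use the entire past. We write $\mathbb E_t$ for the expectation given the past and $X_t$.

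> **Protocol.** For $t=1,\dots,T$:
> 1. The adversary chooses $X_t$, which stays hidden.
> 2. The player draws a minibatch and observes its rows of $X_t$.
> 3. The player outputs $\tilde g_t$, which must satisfy $\mathbb E_t\tilde g_t=\bar g_t$ whatever $X_t$ is.

The player's cumulative variance is $V_T=\sum_t\mathbb E_t\|\tilde g_t-\bar g_t\|^2$.

**Assumption 1.** There is a known $L$ with $\|g_t(i)\|^2\le L$ for all $t$ and $i$.

We rescale to $L=1$ in algorithms and proofs. Throughout, $1\le b\le n$ is an integer, $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$ and $D_\pi=\operatorname{diag}(\pi)$. The letter $C$ denotes universal constants, which we have not optimized.

A *design* is a random vector $w\in\mathbb R^n$ with $\mathbb Ew=\mathbf 1$. Its minibatch is the support of $w$, and its estimate is $\frac1n\sum_iw_ig_t(i)$. Define the *history* of point $i$ as $G_i=(g_1(i),\dots,g_T(i))$. Let $G$ have rows $G_i$, and put $K=GG^\top=\sum_tX_tX_t^\top$. On the realized sequence, a fixed design has cumulative variance
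$$V_T(w)=n^{-2}\langle K,\operatorname{Cov}w\rangle .$$
Our benchmark is $\rho_b^2/b$, where
$$\rho_r=\min_{\dim W\le r}\ \frac1n\sum_{i=1}^n\operatorname{dist}(G_i,W)\tag{1}$$
and $W$ ranges over linear subspaces of $\mathbb R^{dT}$. Note that $\rho_0^2$ is the cumulative second moment of the best importance sampling distribution, and that $\rho_r$ is nonincreasing in $r$.

Let us relate this benchmark to the samplers in use. Call a random set $S$ with inclusion probabilities $\pi$ *sub-Poissonian* if $\operatorname{Cov}(\mathbf 1_S)\preceq D_\pi$. Its standard weights are $w_i=\mathbf 1_{i\in S}/\pi_i$.

Uniform sampling without replacement is sub-Poissonian, and hence so is stratified sampling. So is every DPP with a symmetric marginal kernel $A$, because its covariance is $D_\pi-A\circ A$, where $\circ$ is the entrywise product. More generally, $\operatorname{Cov}(\mathbf 1_S)-D_\pi$ is the Hessian at $\mathbf 1$ of the logarithm of the generating polynomial of $S$. The condition therefore holds whenever this polynomial is log-concave, as it is for fixed-size DPPs (Borcea et al., 2009; Anari et al., 2018).

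**Theorem 1.** *The following hold for every sequence $X_1,\dots,X_T$.*

1. *A sub-Poissonian set of expected size at most $b$, with standard weights, has $V_T(w)\ge\rho_b^2/b$.*
2. *Consider a mixture of $k$ such sets whose inclusion probabilities are at most $cb/n$. With the standard weights of the mixture, $V_T(w)\ge\rho_r^2/b$ for $r=\lceil b\min\{k,c\}\rceil$.*
3. *Averaging $b$ independent importance-weighted draws gives $V_T(w)\ge\rho_1^2/b$.*
4. *Let $b\le n/2$, and let $p$ be any distribution with full support on sets of size $b$. Drawing $S\sim p$ and weighting the minibatch mean by $1/(\binom nb p(S))$ gives $V_T(w)\ge\rho_1^2/(12b)$.*

The proof is in Appendix A. Parts 3 and 4 cover the mixtures of Borsos et al. (2019), whatever their components are.

## 3 Full Information Setting

We first suppose that $X_t$ is revealed after the player has output $\tilde g_t$. The difficulty here is that the variance is not jointly convex in the subspace and the sampling probabilities. We replace the two by a point of a convex set, on which the cost is linear.

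Let $\mathcal C$ be the set of pairs $z=(\Sigma,N)$ of positive semidefinite $n\times n$ matrices such that, for some vector $u$,
$$\Sigma+N=D_u,\qquad N_{ii}\le1,\qquad 0<u_i\le \frac nb,\qquad \sum_i\frac1{u_i}\le3b.\tag{2}$$
This set is convex and compact. Informally, $1/u_i$ is the rate at which point $i$ is sampled, and $N$ is the covariance saved by exploiting similarities. The cost in round $t$ is
$$f_t(z)=\langle X_tX_t^\top,\Sigma\rangle .$$

**Lemma 2.** $\ \min_{z\in\mathcal C}\sum_tf_t(z)\le n^2\rho_b^2/b$.

*Proof.* Let $W$ attain $\rho_b$. Put $\delta_i=\operatorname{dist}(G_i,W)$, and let $G'$ be $G$ with its rows projected onto $W$. Set $\pi^0_i=b/n+b\delta_i/\sum_j\delta_j$, omitting the second term if all $\delta_j$ vanish. For $\pi>0$, let $\Pi(\pi)$ be the orthogonal projection onto the column space of $D_\pi^{-1/2}G'$.

The continuous map $\pi\mapsto\pi^0+\operatorname{diag}\Pi(\pi)$ sends the simplex $\{\pi\ge\pi^0:\sum_i(\pi_i-\pi_i^0)\le b\}$ into itself. By Brouwer's theorem it has a fixed point $\pi$. Take $u_i=1/\pi_i$, $N=D_u^{1/2}\Pi(\pi)D_u^{1/2}$ and $\Sigma=D_u-N$. Then (2) holds, and
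$$\langle K,\Sigma\rangle=\|(I-\Pi(\pi))D_u^{1/2}G\|_F^2\le\sum_iu_i\delta_i^2\le\frac1b\Big(\sum_i\delta_i\Big)^2.\qquad\square$$

Next we turn every point of $\mathcal C$ into a design. We follow the classical recipe of fitting a model and sampling its residuals (Särndal et al., 1992). For the fit we use the following result of Dolbeault and Chkifa (2023, Theorem 1.1), which rests on the barrier method of Batson et al. (2012). Appendix B recalls the proof and bounds the running time.

**Lemma 3.** *Let $\Pi$ be an orthogonal projection of rank $r$ on $\mathbb R^n$. There is a random linear map $\Lambda$ into the range of $\Pi$ that reads at most $4r$ coordinates of its argument and satisfies $\mathbb E\|x-\Lambda x\|^2\le5\|x-\Pi x\|^2$ for every $x$.*

Within a round we drop the index $t$, and we write $x_i$ and $y_i$ for the rows of $X$ and $Y$.

> **Algorithm 1: Sample$(u,\Pi,s)$**
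> 1. Draw $\Lambda$ from Lemma 3 and set $Y=D_u^{-1/2}\Lambda D_u^{1/2}X$.
> 2. Independently draw $I_1,\dots,I_s$ from the distribution $q_i\propto1/u_i$.
> 3. Output $\displaystyle\tilde g=\frac1n\sum_iy_i+\frac1{ns}\sum_{j=1}^s\frac{x_{I_j}-y_{I_j}}{q_{I_j}}$.

For $z\in\mathcal C$, the matrix $P=D_u^{-1/2}ND_u^{-1/2}$ satisfies $0\preceq P\preceq I$ and $\operatorname{tr}P\le3b$. The polytope $\{p\in[0,1]^n:\sum_ip_i\le3b\}$ has integral vertices. Applying this to the eigenvalues of $P$ gives a random orthogonal projection $\Pi$ of rank at most $3b$ with $\mathbb E\Pi=P$. To *play* $z$ means to draw this $\Pi$ and run Algorithm 1. The whole minibatch is chosen before any of its gradients is computed.

**Lemma 4.** *Algorithm 1 is a design, and its variance is at most*
$$\frac{5\sum_i1/u_i}{n^2s}\,\|(I-\Pi)D_u^{1/2}X\|_F^2 .$$
*Playing $z\in\mathcal C$ reads at most $12b+s$ rows and has variance at most $15b\,f_t(z)/(n^2s)$.*

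*Proof.* The output is linear in $X$. Given $Y$, it is unbiased and has variance at most $(n^2s)^{-1}\sum_i\|x_i-y_i\|^2/q_i$. Now use $1/q_i=u_i\sum_j1/u_j$ and apply Lemma 3 to the columns of $D_u^{1/2}X$. When playing $z$, averaging over $\Pi$ gives
$$\mathbb E_t\sum_iu_i\|x_i-y_i\|^2\le5\langle XX^\top,D_u-N\rangle=5f_t(z).\qquad\square\tag{3}$$

It remains to learn $z$. We use Follow-the-Regularized-Leader (FTRL) with
$$\Psi(z)=-2\operatorname{tr}N^{1/2}-2\sqrt{b/n}\,\operatorname{tr}\Sigma^{1/2}+(b/n)^2\|u\|^2 .$$
The matrix square-root regularizer comes from Allen-Zhu et al. (2015). We apply it to both $N$ and $\Sigma$, at different scales. The $\Sigma$ term will control the true cost, and the other two terms will control the noise caused by partial feedback. By (2), $-4n\le\Psi\le n$ on $\mathcal C$.

Expanding the definition, the Bregman divergence $\mathcal D(z',z)$ of $\Psi$ is the sum of
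$$\begin{aligned}
\mathcal D_N&=\|(N'^{1/2}-N^{1/2})N^{-1/4}\|_F^2,\\
\mathcal D_\Sigma&=\sqrt{b/n}\,\|(\Sigma'^{1/2}-\Sigma^{1/2})\Sigma^{-1/4}\|_F^2,\\
\mathcal D_u&=(b/n)^2\|u'-u\|^2.
\end{aligned}$$
We fix
$$\Gamma=n^2/b,\qquad\varepsilon=10^{-5},\qquad\eta=\varepsilon/\Gamma .$$
The next lemma is the standard FTRL inequality (see Appendix B).

**Lemma 5.** *For linear functions $\lambda_t$, let $z_t$ minimize $\Psi+\eta\sum_{\tau<t}\lambda_\tau$ over $\mathcal C$. Then both matrices of $z_t$ are positive definite, and for all $z\in\mathcal C$,*
$$\sum_t\big(\lambda_t(z_t)-\lambda_t(z)\big)\le\frac{5n}\eta+\sum_t\sup_{z'\in\mathcal C}\Big[\lambda_t(z_t)-\lambda_t(z')-\frac{\mathcal D(z',z_t)}\eta\Big].$$

For our costs, each supremum is a small fraction of the cost itself. This is why the horizon does not enter our bounds.

**Lemma 6.** *For $z,z'\in\mathcal C$ with $\Sigma\succ0$, we have $f_t(z)-f_t(z')-\mathcal D_\Sigma/\eta\le\varepsilon f_t(z)$.*

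*Proof.* Let $\Delta=\Sigma'^{1/2}-\Sigma^{1/2}$. Since $\Sigma\preceq(n/b)I$, we have $\mathcal D_\Sigma\ge(b/n)\|\Delta\|_F^2$. As $f_t(z)=\|\Sigma^{1/2}X\|_F^2$ and $\|X\|_F^2\le n$,
$$\big|\sqrt{f_t(z)}-\sqrt{f_t(z')}\big|\le\|\Delta X\|_F\le\sqrt{\Gamma\mathcal D_\Sigma}.$$
Hence $f_t(z)-f_t(z')\le2\sqrt{f_t(z)\Gamma\mathcal D_\Sigma}\le\eta\Gamma f_t(z)+\mathcal D_\Sigma/\eta$. $\square$

Lemmas 5 and 6 give $(1-\varepsilon)\sum_tf_t(z_t)\le\min_z\sum_tf_t(z)+5n/\eta$. Together with Lemmas 2 and 4, this proves the following.

**Theorem 7.** *With full information, playing the FTRL iterates for $\lambda_t=f_t$ ensures $V_T\le(16\rho_b^2+CLn)/s$.*

## 4 The Partial Information Setting

The player now sees only its minibatch. The cost $f_t$ depends on $n^2$ inner products, and the minibatch reveals very few of them. With plain importance weighting, the estimate of $f_t$ would stay noisy even when the player's variance is zero. We therefore center the estimate at the fit $Y$, so that its noise is proportional to the player's current cost.

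Let $s\ge2b$. Let $\bar y_i$ be the projection of $y_i$ onto the unit ball, and let $r_i=x_i-\bar y_i$. Define
$$\omega_i=\frac{\#\{j\le b:I_j=i\}}{bq_i},\qquad\omega_i'=\frac{\#\{b<j\le2b:I_j=i\}}{bq_i}.$$
Let $\hat X$ and $\hat X'$ have rows $\bar y_i+\omega_ir_i$ and $\bar y_i+\omega_i'r_i$. Put $\hat k_i=\|\bar y_i\|^2+\omega_i(\|x_i\|^2-\|\bar y_i\|^2)$. For an arbitrary $z\in\mathcal C$, our estimate is
$$\tilde f_t(z)=\sum_i\hat k_iu_i-\operatorname{tr}(\hat X^\top N\hat X').\tag{4}$$
It uses only observed rows. Given $Y$, the matrices $\hat X$ and $\hat X'$ are independent with mean $X$, and $\hat k_i$ has mean $\|x_i\|^2$. Thus $\mathbb E_t\tilde f_t=f_t$. This leads to our main algorithm, *Variance Reduction with Subspaces*.

> **Algorithm 2: VRS$(b,s)$**
>
> For $t=1,\dots,T$:
> 1. Let $z_t$ minimize $\Psi+\eta\sum_{\tau<t}\tilde f_\tau$ over $\mathcal C$.
> 2. Play $z_t$ and output the resulting $\tilde g_t$.
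> 3. Form $\tilde f_t$ by (4) from the same minibatch.

**Lemma 8.** *Let $h_t=\tilde f_t-f_t$. For any $z\in\mathcal C$ with $N\succ0$ that is determined before the sampling in round $t$,*
$$\mathbb E_t\sup_{z'\in\mathcal C}\Big[|h_t(z)-h_t(z')|-\frac{\mathcal D_N+\mathcal D_u}\eta\Big]\le\frac{f_t(z_t)}{50}.$$

The proof is in Appendix C. The constraint $N_{ii}\le1$ lets us bound the noise by the weighted residual in (3), in the local norm at *any* point $z$. The square-root regularizer absorbs the noise only while it is not too large, and a fourth-moment bound handles the remaining event.

Because $z$ need not be the point played, we can compare with the best point in hindsight even when the adversary is adaptive.

**Theorem 9.** *For $s\ge2b$, VRS is unbiased and reads at most $12b+s$ gradients in every round. For every $T$ and every adaptive adversary,*
$$\mathbb E V_T\le\frac{32\,\mathbb E\rho_b^2+CLn}{s}.$$

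*Proof.* We use an auxiliary sequence, in the manner of Nemirovski et al. (2009). Let $z_t^-$ be the FTRL iterates for the costs $f_t-h_t$. They are determined by the past and appear only in the analysis. Set $A=\mathbb E\sum_tf_t(z_t)$ and $A^-=\mathbb E\sum_tf_t(z_t^-)$.

Apply Lemma 5 to $f_t+h_t$ and to $f_t-h_t$, both times with the random minimizer of $\sum_tf_t$ as the comparator. When we add the two inequalities, the noise at the comparator cancels. Moreover, $\mathbb E_th_t(z_t)=\mathbb E_th_t(z_t^-)=0$. Bounding the suprema by Lemmas 6 and 8 gives
$$A+A^-\le2\,\mathbb E\min_{z\in\mathcal C}\sum_tf_t(z)+\frac{10n}\eta+\varepsilon(A+A^-)+\frac A{25}.$$
Since $A^-\ge0$, Lemma 2 yields $0.95A\le\Gamma\,(2\,\mathbb E\rho_b^2+10n/\varepsilon)$. Finally, $\mathbb EV_T\le15A/(\Gamma s)$ by Lemma 4. $\square$

Combining this with Theorem 1 gives a regret bound that does not grow with $T$.

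**Corollary 10.** *Let $\mathcal W$ consist of all designs in parts 1 and 3 of Theorem 1. With $s=32b$, VRS reads at most $44b$ gradients per round and ensures*
$$\mathbb E\Big[V_T-\inf_{w\in\mathcal W}V_T(w)\Big]\le\frac{CLn}b .$$
*With $s=384b$, the designs of part 4 can be added to $\mathcal W$.*

The mixtures of part 2 are covered in the same way, with batch size $O(b\min\{k,c\})$.

## 5 Efficient Implementation

VRS is economical in gradient evaluations, but each round solves a convex program over $n\times n$ matrices. We now give a much faster method. Its batch size is $O(b)$ in expectation only, because it makes a full pass with probability $\gamma=b/n$, as in loopless SVRG (Kovalev et al., 2020).

Let $m=111b$. The method stores a factored matrix $M\succeq0$ of rank less than $m$, which summarizes the similarities seen so far. It also stores a vector $a\ge\gamma^2\mathbf 1$, which records what $M$ has failed to explain. The sampling rates $\pi(M,a)$ minimize
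$$F(\pi;M,a)=\log\det(I+D_\pi^{-1}M)+\sum_i\Big(\frac{a_i}{\pi_i}+\pi_i\Big)\tag{5}$$
over $\pi>0$. They are regularized Lewis weights, and we approximate them by an iteration in the style of Cohen and Peng (2015). The matrix $M$ is updated by Frequent Directions (Liberty, 2013), after rescaling by these rates.

> **Algorithm 3: Fast VRS$(b)$**
>
> Start with $M=0$, $a=\gamma^2\mathbf 1$ and $p=\gamma\mathbf 1$. In each round, run Sample$(u,\Pi,m)$ with $u_i=1/p_i$, where $\Pi$ projects onto the range of $D_p^{-1/2}M$. Then, independently with probability $\gamma$, read all of $X_t$ and update:
>
> 1. Let $\tilde M=D_p^{-1/2}MD_p^{-1/2}$. Split $D_p^{-1/2}X_t/\sqrt\Gamma$ into $\lceil d/m\rceil$ blocks of at most $m$ columns.
> 2. For each block $Z$, add $ZZ^\top$ to $\tilde M$. Then subtract the $m$-th largest eigenvalue (zero if $m>n$) from all eigenvalues, truncating at zero.
> 3. Set $M'=D_p^{1/2}\tilde MD_p^{1/2}$ and $R=M+X_tX_t^\top/\Gamma-M'$. Update $M\leftarrow M'$ and $a\leftarrow a+\operatorname{diag}R$.
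> 4. If $\sum_i(\sqrt{a_i}-\gamma)\ge m$, reset $a\leftarrow\gamma^2\mathbf 1$.
> 5. Compute $p$ with $\pi(M,a)\le p\le2\pi(M,a)$.

Let $\bar\rho_b$ be the quantity (1) for vectors whose Gram matrix is $\mathbb EK$. It equals $\rho_b$ when the sequence is fixed in advance.

**Theorem 11.** *Fast VRS is unbiased. After $O(n)$ initialization, each round takes, in expectation, $O(b)$ gradient evaluations and $O(b^2d+b^4+b^3\log\log n)$ arithmetic operations. Against every adaptive adversary,*
$$\mathbb EV_T\le C\,\frac{\bar\rho_b^{\,2}+Ln\log(2T)}b .$$

*Proof sketch.* We use the minimum of (5) as a potential. An update raises it in proportion to our bound on the current variance, and only a reset can lower it. Between two resets, the discarded matrices $R$ accumulate enough to charge the drop to every point of $\mathcal C$. The complete proof is in Appendix D.

## 6 Lower Bounds

### 6.1 The benchmark

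Theorem 1 does not extend to arbitrary designs. If the histories are the vectors $\pm e_j$, then sampling an opposite pair gives zero variance, although $\rho_b$ is large. Such cancellations can disappear when points are removed. As in the theory of hereditary discrepancy (Lovász et al., 1986), we therefore consider
$$\mathrm{Her}_b=\max_{J\subseteq[n]}\ \inf_w\ n^{-2}\langle K,\operatorname{Cov}w\rangle .$$
Here $w$ ranges over *all* random vectors with $\mathbb Ew=\mathbf 1_J$ and at most $b$ nonzero entries. The weights may be negative, and their law may depend on $G$ and $J$.

**Theorem 12.** *For every $G$ and for $r=2\lceil74\,b\log(en/b)\rceil$,*
$$\mathrm{Her}_{27b}\le\frac{\rho_b^2}b\qquad\text{and}\qquad\mathrm{Her}_b\ge\frac{\rho_r^2}r .$$

The proof is in Appendix E. On every instance, our benchmark thus determines the best hereditary variance up to a logarithmic factor in the batch size.

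### 6.2 The cost of learning

The next bound allows nonlinear estimates, and it allows the player to choose points adaptively within a round.

**Theorem 13.** *Let $r\ge1$, $B\le n/4$ and $T\ge rn/(2B)$. For every unbiased player that reads at most $B$ rows per round, there is a fixed scalar sequence satisfying Assumption 1 with $\rho_r=0$ and $\mathbb EV_T\ge Lrn/(32B^2)$.*

*Proof.* Use $r$ blocks of $\lfloor n/(2B)\rfloor\ge n/(4B)$ rounds, followed by zeros. Within each block, repeat one fresh uniform vector $x\in\{\pm1\}^n$. Then $G$ has rank at most $r$.

Condition on the player's information at the start of a round in a block. The set $U$ of coordinates not yet read in this block has $|U|\ge n/2$. Let $Z$ be the sum of the signs in $U$ that are read in this round. Each new sign is fair given the earlier observations, so $\mathbb EZ=0$ and $\mathbb EZ^2\le B$. The unread signs also remain fair. Unbiasedness therefore gives
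$$\mathbb E[\tilde gZ]=\mathbb E\Big[\tilde g\sum_{i\in U}x_i\Big]=\mathbb E\Big[\bar g\sum_{i\in U}x_i\Big]=\frac{|U|}n .$$
By Cauchy–Schwarz, $\operatorname{Var}\tilde g\ge|U|^2/(n^2B)$. Hence
$$\mathbb E(\tilde g-\bar g)^2=\operatorname{Var}\tilde g-\operatorname{Var}\bar g\ge\frac{|U|(|U|-B)}{n^2B}\ge\frac1{8B}.$$
Sum over the rounds, and fix a sequence that is at least as costly as the average. $\square$

Take $r=b$ and $B=O(b)$. The additive term in Theorem 9 is then optimal up to a constant, however large a factor is allowed in front of $\rho_b^2$. In particular, a dependence on $n$ is unavoidable without prior knowledge.

## 7 Applications

### 7.1 SGD on structured data

Suppose that there are vector fields $\psi_1,\dots,\psi_b$ and coefficients $\alpha_{ij}$, all unknown to the player, such that
$$\sup_\theta\Big\|\nabla\ell_i(\theta)-\sum_{j=1}^b\alpha_{ij}\psi_j(\theta)\Big\|\le\delta_i .$$
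Let $\bar\delta$ be the *average* of the $\delta_i$, so that a few outliers do little harm. Then $\rho_b$ and $\bar\rho_b$ are at most $\bar\delta\sqrt T$ for every solver. VRS with $s=2b$ therefore has $\mathbb EV_T\le\bar V:=C(\bar\delta^2T+Ln)/b$.

Let $\mathcal L$ be $\beta$-smooth, with $\mathcal L(\theta_1)-\inf\mathcal L\le\Delta$. For SGD with step size $\kappa\le1/\beta$, summing the descent inequality gives $\sum_t\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le2\Delta/\kappa+\beta\kappa\bar V$. With the best $\kappa$,
$$\frac1T\sum_t\mathbb E\|\nabla\mathcal L(\theta_t)\|^2=O\left(\frac{\beta\Delta+\sqrt{\beta\Delta Ln/b}}T+\bar\delta\sqrt{\frac{\beta\Delta}{bT}}\right).$$
In the slow term, the approximation error $\bar\delta$ has replaced the standard deviation of the gradients. No smoothness constant of the individual losses is involved.

### 7.2 Hidden smooth structure

Suppose that $\nabla\ell_i(\theta)$ is a Hölder function of order $\nu$ of a latent coordinate $\xi_i\in[0,1]^k$, uniformly in $\theta$. Piecewise polynomial approximation gives $\bar\delta=O(b^{-\nu/k})$. The long-run variance of VRS per round is then $O(b^{-1-2\nu/k})$, although VRS never sees $\xi_i$, $k$ or $\nu$. For comparison, Bardenet et al. (2021) obtain $O_P(b^{-1-1/k})$ under Lipschitz conditions, with a DPP built from known coordinates.

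## 8 Conclusion

Similarities between datapoints can be learned from the gradients that a solver computes anyway. VRS does so with bounded regret against all DPPs, stratified designs and importance samplers, at the price of a constant factor in the batch size. Our results are theoretical and the constants are large. It remains open whether the running time of Fast VRS can be combined with the strict batch size and horizon-free bound of VRS, and whether the logarithm in Theorem 12 is needed.

## References

- Allen-Zhu, Z., Liao, Z., and Orecchia, L. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.
- Anari, N., Oveis Gharan, S., and Vinzant, C. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. *FOCS*, 2018.
- Bardenet, R., Ghosh, S., and Lin, M. Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD. *NeurIPS*, 2021.
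- Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- Borcea, J., Brändén, P., and Liggett, T. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.
- Borsos, Z., Krause, A., and Levy, K. Y. Online variance reduction for stochastic optimization. *COLT*, 2018.
- Borsos, Z., Curi, S., Levy, K. Y., and Krause, A. Online variance reduction with mixtures. *ICML*, 2019.
- Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- Cohen-Addad, V., Kunapuli, S., Mirrokni, V., Nikdan, M., Woodruff, D. P., and Zhou, S. Active learning with low-rank structure for data selection. arXiv:2606.16045, 2026.
- Dolbeault, M. and Chkifa, M. A. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.
- El Hanchi, A. and Stephens, D. A. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. *NeurIPS*, 2020.
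- Faghri, F., Duvenaud, D., Fleet, D. J., and Ba, J. A study of gradient variance in deep learning. arXiv:2007.04532, 2020.
- Gonen, A., Rosenbaum, D., Eldar, Y., and Shalev-Shwartz, S. Subspace learning with partial information. *JMLR*, 2016.
- Kovalev, D., Horváth, S., and Richtárik, P. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.
- Liberty, E. Simple and deterministic matrix sketching. *KDD*, 2013.
- Lovász, L., Spencer, J., and Vesztergombi, K. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
- Namkoong, H., Sinha, A., Yadlowsky, S., and Duchi, J. C. Adaptive sampling probabilities for non-smooth optimization. *ICML*, 2017.
- Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- Salehi, F., Celis, L. E., and Thiran, P. Stochastic optimization with bandit sampling. arXiv:1708.02544, 2017.
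- Särndal, C.-E., Swensson, B., and Wretman, J. *Model Assisted Survey Sampling*. Springer, 1992.
- Tran, H.-S., Gupta, P., Bardenet, R., and Ghosh, S. State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives. arXiv:2605.13127, 2026a.
- Tran, H.-S., Gupta, P., and Ghosh, S. Determinantal sampling on general spaces: fast approximation via diffusion geometry. arXiv:2607.06644, 2026b.
- Warmuth, M. K. and Kuzmin, D. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.
- Woodruff, D. P. and Yasuda, T. Root ridge leverage score sampling for $\ell_p$ subspace approximation. arXiv:2407.03262, 2025.
- Zhang, C., Kjellström, H., and Mandt, S. Determinantal point processes for mini-batch diversification. *UAI*, 2017.
- Zhao, P. and Zhang, T. Accelerating minibatch stochastic gradient descent using stratified sampling. arXiv:1405.3080, 2014.

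## A Problem Setup Proofs

**Proof of Theorem 1.**

*Parts 1 and 2.* Part 1 is the case $k=1$, $c=n/b$ of part 2. Let component $j$ have mixture weight $\alpha_j$, inclusion probabilities $\pi^j$ and covariance $C_j$. Put $\pi=\sum_j\alpha_j\pi^j$ and $\bar C=\sum_j\alpha_jC_j$. Then $0\preceq\bar C\preceq D_\pi$, and the covariance of the mixture dominates $\bar C$.

The matrix $P=I-D_\pi^{-1/2}\bar CD_\pi^{-1/2}$ satisfies $0\preceq P\preceq I$ and
$$P_{ii}=\sum_j\alpha_j(\pi_i^j)^2/\pi_i\le\max_j\pi_i^j .$$
Thus $\operatorname{tr}P\le r$, so $P$ is an average of orthogonal projections of rank at most $r$. For one of them,
$$n^2V_T(w)\ge\langle K,D_\pi^{-1/2}(I-P)D_\pi^{-1/2}\rangle\ge\|(I-\Pi)D_\pi^{-1/2}G\|_F^2 .$$
Let $W$ be the row space of $\Pi D_\pi^{-1/2}G$. The right side is at least $\sum_i\operatorname{dist}(G_i,W)^2/\pi_i$. By Cauchy–Schwarz and $\sum_i\pi_i\le b$, this is at least $n^2\rho_r^2/b$.

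*Part 3.* Project each $G_i$ onto the orthogonal complement of $\sum_jG_j$, and call the result $H_i$. Projection cannot increase variance. We have $\sum_iH_i=0$ and $\frac1n\sum_i\|H_i\|\ge\rho_1$. For draws from $q$, it follows that
$$V_T(w)\ge\frac1{bn^2}\sum_i\frac{\|H_i\|^2}{q_i}\ge\frac{\rho_1^2}b .$$

*Part 4.* The same projection and Cauchy–Schwarz give $V_T(w)\ge(\mu/b)^2$, where $\mu=\mathbb E\|\sum_{i\in S}H_i\|$ for a *uniform* set $S$ of size $b$. Draw $2b$ distinct uniform indices $i_l,j_l$, and put $v_l=H_{i_l}-H_{j_l}$. Swapping $i_l$ and $j_l$ preserves their joint law. Thus, with independent signs $\sigma_l$,
$$2\mu\ge\mathbb E\Big\|\sum_l\sigma_lv_l\Big\|\ge\mathbb E\Big(\frac13\sum_l\|v_l\|^2\Big)^{1/2}\ge\sqrt{b/3}\;\mathbb E\|v_1\| .$$
The second step follows from Hölder's inequality and $\mathbb E_\sigma\|\sum_l\sigma_lv_l\|^4\le3(\sum_l\|v_l\|^2)^2$. Finally, $\mathbb E[v_1\mid i_1]=\frac n{n-1}H_{i_1}$, so $\mathbb E\|v_1\|\ge\rho_1$. $\square$

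## B Full Information Setting Proofs

**Proof of Lemma 3.** If $r=0$, take $\Lambda=0$. Otherwise, let $\phi_i\in\mathbb R^r$ be the rows of a matrix whose columns form an orthonormal basis of the range of $\Pi$. We maintain weights $\sigma\ge0$ and a matrix $A\succ0$ with $\operatorname{tr}A^{-1}=1$, starting from $\sigma=0$ and $A=rI$. In each of $4r$ steps, set
$$Z=(A-I/2)^{-1},\qquad\tau=\operatorname{tr}Z-1=\tfrac12\operatorname{tr}(A^{-1}Z),\qquad W=Z^2/\tau-Z .$$
Draw $i$ with probability proportional to $(\phi_i^\top W\phi_i)_+$. Add $\alpha=1/(\phi_i^\top W\phi_i)$ to $\sigma_i$, and replace $A$ by $A-I/2+\alpha\phi_i\phi_i^\top$. By the Sherman–Morrison formula, $\operatorname{tr}A^{-1}$ is again $1$.

Cauchy–Schwarz gives $\operatorname{tr}(A^{-1}Z^2)\ge(2\tau)^2$. Hence $\operatorname{tr}Z^2=2\tau+\frac12\operatorname{tr}(A^{-1}Z^2)\ge2\tau+2\tau^2$, and so $\sum_i\phi_i^\top W\phi_i=\operatorname{tr}W\ge1$. Each weight therefore grows by at most $1$ per step in expectation. At the end,
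$$\mathbb E\sigma_i\le4r\qquad\text{and}\qquad\sum_i\sigma_i\phi_i\phi_i^\top=A+rI\succeq rI .$$

Let $\Lambda$ be the $\sigma$-weighted least-squares fit in the range of $\Pi$, and let $e=x-\Pi x$. Then $\|x-\Lambda x\|^2=\|e\|^2+\|\Lambda e\|^2$, and
$$r\|\Lambda e\|^2\le\sum_i\sigma_i(\Lambda e)_i^2\le\sum_i\sigma_ie_i^2 .$$
Taking expectations proves the claim.

For the running time, note that $A\succeq I$. This gives $Z\preceq2A^{-1}$, so $\tau\ge\frac14\operatorname{tr}Z^2$ and $W\preceq4I$. We can therefore propose $i$ with probability $\|\phi_i\|^2/r$ and accept it with probability $(\phi_i^\top W\phi_i)_+/(4\|\phi_i\|^2)$. A trial succeeds with probability at least $1/(4r)$. Given an alias table for the proposal, drawing $\Lambda$ takes expected time $O(r^4)$. $\square$

**Proof of Lemma 5.** The point $((n/b-\frac12)I,\frac12I)$ lies in $\mathcal C$. Suppose that $\Sigma$ or $N$ is singular at a minimizer, and move a fraction $\theta$ toward this point. A square-root term decreases by $\Omega(\sqrt\theta)$, while the other terms increase by at most $O(\theta)$. This contradicts minimality.

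Let $F_t=\Psi/\eta+\sum_{\tau<t}\lambda_\tau$. First-order optimality gives $F_t(z')\ge F_t(z_t)+\mathcal D(z',z_t)/\eta$. Thus $\min F_{t+1}-\min F_t$ is at least $\lambda_t(z_t)$ minus the $t$-th supremum. Sum over $t$, and use $\min F_{T+1}\le F_{T+1}(z)$ and $\Psi(z)-\min\Psi\le5n$. $\square$

## C Partial Information Setting Proofs

**Proof of Lemma 8.** Condition also on the fit $Y$. Put $v_i=\|r_i\|^2/(bq_i)$ and $v=\sum_iv_i$. The distribution $q$ comes from $z_t$, so $1/q_i\le3b\,u_{t,i}\le3n$. Projection onto the unit ball gives $\|r_i\|\le\min\{2,\|x_i-y_i\|\}$. Together with (3),
$$v_i\le12n/b,\qquad v\le12\Gamma,\qquad\mathbb E_tv\le15f_t(z_t).$$
We show that, given $Y$, the expected supremum is at most $111\varepsilon v$. This suffices, since $15\cdot111\varepsilon<1/50$.

Let $\Xi=\hat X-X$, $\Xi'=\hat X'-X$ and $\nu_i=\hat k_i-\|x_i\|^2$. Let $\Omega$ be the symmetric part of $X\Xi'^\top+\Xi X^\top+\Xi\Xi'^\top$. Then
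$$h_t(z)=\langle\nu,u\rangle-\langle\Omega,N\rangle .$$

**The diagonal term.** We have $\operatorname{Var}\omega_i\le1/(bq_i)$ and $\big|\|x_i\|^2-\|\bar y_i\|^2\big|\le2\|r_i\|$. Hence $\mathbb E\|\nu\|^2\le4v$, and
$$\mathbb E\sup_{u'}\big[|\langle\nu,u'-u\rangle|-\mathcal D_u/\eta\big]\le\frac{\eta n^2}{4b^2}\,\mathbb E\|\nu\|^2\le\varepsilon v .$$

**The matrix term on the typical event.** Let $Q=N^{1/2}$, and write $\|Z\|_A=\|A^{1/2}Z\|_F$. Both $A=Q$ and $A=N$ satisfy $A_{ii}\le1$ and $A\preceq(n/b)I$.

Define $\zeta_j=e_{I_j}r_{I_j}^\top/(bq_{I_j})$ and $\bar\zeta_j=\zeta_j-\mathbb E\zeta_j$, so that $\Xi=\sum_{j\le b}\bar\zeta_j$. For both choices of $A$,
$$\|X\|_A^2\le\Gamma,\qquad\mathbb E\|\Xi\|_A^2=b\,\mathbb E\|\bar\zeta_1\|_A^2\le\sum_iA_{ii}v_i\le v.\tag{6}$$
The same holds for $\Xi'$.

Let $\mathcal E$ be the event that $\|\Xi\|_Q^2$ and $\|\Xi'\|_Q^2$ are both at most $1/(6\eta)$. Since also $\Gamma\le1/(6\eta)$, on $\mathcal E$ the operator norm of $Q^{1/2}\Omega Q^{1/2}$ is at most $1/(2\eta)$.

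Put $\Delta=N'^{1/2}-Q$. Then $N'-N=Q\Delta+\Delta Q+\Delta^2$ and $\mathcal D_N=\|\Delta Q^{-1/2}\|_F^2$. On $\mathcal E$,
$$\begin{aligned}
|\langle\Omega,N'-N\rangle|&\le2|\operatorname{tr}(\Omega Q\Delta)|+|\operatorname{tr}(\Delta\Omega\Delta)|\\
&\le2\|Q^{1/2}\Omega Q\|_F\sqrt{\mathcal D_N}+\frac{\mathcal D_N}{2\eta}\\
&\le2\eta\|Q^{1/2}\Omega Q\|_F^2+\frac{\mathcal D_N}\eta .
\end{aligned}$$
For any matrices $Z$ and $Z'$, we have $\|Q^{1/2}ZZ'^\top Q\|_F\le\|Z\|_Q\|Z'\|_N$. By (6), the independence of $\Xi$ and $\Xi'$, and Minkowski's inequality,
$$\mathbb E\|Q^{1/2}\Omega Q\|_F^2\le(2\sqrt{\Gamma v}+v)^2\le30\Gamma v .$$
The event $\mathcal E$ thus contributes at most $60\varepsilon v$.

**The matrix term on the remaining event.** The row norms of $\hat X$ sum to at most $n+b\cdot6n/b=7n$, and so do those of $\hat X'$. The entries of $N$ and $N'$ lie in $[-1,1]$. Therefore we always have
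$$|\langle\Omega,N'-N\rangle|\le2(49n^2+n^2)=100n^2 .$$

To bound $\mathbb P(\mathcal E^c)$, expand
$$\|\Xi\|_Q^2=\sum_j\|\bar\zeta_j\|_Q^2+2\sum_{j<l}\langle\bar\zeta_j,Q\bar\zeta_l\rangle .$$
All summands are uncorrelated. Since $\|\bar\zeta_j\|_Q\le12n/b$, the first sum has variance at most $144(n/b)^2v$ by (6).

Centering a function of two independent variables in each argument is an orthogonal projection in $L^2$. The second sum, including its factor $2$, therefore has variance at most
$$2b^2\,\mathbb E\langle\zeta_1,Q\zeta_2\rangle^2\le2\sum_{i,j}Q_{ij}^2v_iv_j\le24(n/b)v,$$
where we used $\sum_jQ_{ij}^2=N_{ii}\le1$. In total, $\operatorname{Var}\|\Xi\|_Q^2\le168(n/b)^2v$.

The mean of $\|\Xi\|_Q^2$ is at most $12\Gamma\le1/(12\eta)$. By Chebyshev's inequality,
$$\mathbb P(\mathcal E^c)\le2\cdot168\,(n/b)^2v\,(12\eta)^2\le5\cdot10^4\,\varepsilon^2v/n^2 .$$
This event contributes at most $5\cdot10^6\varepsilon^2v=50\varepsilon v$. The three contributions add up to $111\varepsilon v$. $\square$

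## D Efficient Implementation Proofs

**Proof of Theorem 11.**

**The sampling rates.** Define
$$H_i(\pi,M)=\min_v\big\{v^\top D_\pi v+(e_i-v)^\top M(e_i-v)\big\}=\pi_i-\pi_i^2[(D_\pi+M)^{-1}]_{ii}.$$
The function (5) attains its minimum, which we denote by $\Phi(M,a)$. Its stationarity condition is $\pi=\mathcal T(\pi)$, where $\mathcal T_i(\pi)=\sqrt{a_i+H_i(\pi,M)}$.

The map $\mathcal T$ is monotone, and $\mathcal T(\lambda\pi)\le\sqrt\lambda\,\mathcal T(\pi)$ for $\lambda\ge1$. It is therefore a $\frac12$-contraction in the metric $\max_i|\log(\pi_i/\pi_i')|$, and its fixed point is unique. At the fixed point, $\pi_i\ge\sqrt{a_i}\ge\gamma$ and $H_i\le\pi_i^2$.

Between rounds, $\sum_i\sqrt{a_i}\le m+b$ and $\sum_iH_i/\pi_i=\operatorname{tr}(M(D_\pi+M)^{-1})\le m$. Since $\pi_i=(a_i+H_i)/\pi_i$,
$$\sum_i\pi_i\le3m,\qquad\sum_ip_i\le6m.\tag{7}$$

**Running time.** We have $\gamma\le\pi_i\le3m$. Starting from $3m\mathbf 1$, it thus takes $O(\log\log n)$ iterations of $\mathcal T$ to obtain a valid $p$. Each costs $O(nm^2)$ by the Woodbury identity. Steps 1–3 cost $O(nm(d+m))$ in factored form, because only the diagonal of $R$ is needed.

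During an update we also compute an orthonormal basis for $\Pi$, the alias tables, and the column sums needed for $\sum_iy_i$. This takes $O(nm^2)$ time. Algorithm 1 then runs in expected time $O(m^4+m^2d)$ and reads at most $5m$ rows. Updates have probability $b/n$, which gives the stated costs.

**The variance in one round.** Put $J_t=X_tX_t^\top/\Gamma$. Its trace is at most $\gamma$, and its diagonal entries are at most $\gamma^2$. With the state at the start of round $t$, let
$$\chi_t=\langle J_t,(D_\pi+M)^{-1}\rangle\le1 .$$
Approximating a column $x$ of $X_t$ by $M(D_p+M)^{-1}x$ shows that
$$\|(I-\Pi)D_p^{-1/2}x\|^2\le x^\top(D_p+M)^{-1}x\le x^\top(D_\pi+M)^{-1}x .$$
By Lemma 4 and (7), the variance in round $t$ is at most $30\chi_t/b$.

**An update raises the potential.** Let $v$ attain $H_i(\pi,M)$. Since $J_t\preceq D_\pi$,
$$(e_i-v)^\top J_t(e_i-v)\le2\gamma^2+2v^\top D_\pi v\le4\pi_i^2 .$$
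Hence
$$H_i(\pi,M+J_t)\le H_i(\pi,M)+4\pi_i^2.\tag{8}$$
The map $\mathcal T$ of the pair $(M+J_t,a)$ thus moves $\pi$ by a factor of at most $\sqrt5$. By contraction, its fixed point satisfies $\pi'\le5\pi$. Using $\Phi(M,a)\le F(\pi';M,a)$, we get
$$\Phi(M+J_t,a)-\Phi(M,a)\ge\log\det\big(I+(D_{\pi'}+M)^{-1}J_t\big)\ge\log(1+\chi_t/5)\ge\chi_t/6 .$$

Let $\delta$ be the sum of the eigenvalues subtracted in step 2, one for each block. Then
$$0\preceq R\preceq\delta D_p,\qquad m\delta\le\operatorname{tr}(D_p^{-1}R),\qquad\delta\le\operatorname{tr}(D_p^{-1}J_t)\le1.\tag{9}$$
The first two statements follow from the construction. The last holds by Weyl's inequality, because $\tilde M$ has rank less than $m$ before each block.

By concavity of $\log\det$, every positive diagonal matrix $D$ satisfies
$$\log\det(D+M'+R)\le\log\det(D+M')+\operatorname{tr}(D^{-1}R).$$
So $\Phi(M',a+\operatorname{diag}R)\ge\Phi(M+J_t,a)$. Steps 1–3 therefore raise $\Phi$ by at least $\chi_t/6$.

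**Resets are paid for by the comparator.** Divide the updates into phases, each ending with a reset. At a reset, let $A=\sum_i(\sqrt{a_i}-\gamma)\ge m$. Evaluating $F(\cdot\,;M,a)$ at $\pi(M,\gamma^2\mathbf 1)+\sqrt a$ shows that the reset lowers $\Phi$ by at most $2\sum_i\sqrt{a_i}\le4A$. We claim that for every $(\Sigma,N)\in\mathcal C$,
$$\sum_{\text{phase}}\langle R,\Sigma\rangle\ge A.\tag{10}$$

Consider one update, with $M,a,\pi,p$ taken before it. We have $R\preceq2D_\pi$ by (9), and $R\preceq M+J_t$. For every $v$, it holds that $R_{ii}\le2v^\top Rv+2(e_i-v)^\top R(e_i-v)$. With (8), this gives
$$R_{ii}\le4H_i(\pi,M+J_t)\le20\pi_i^2 .$$
Hence $\sqrt{a_i+R_{ii}}+\sqrt{a_i}\le6p_i$, which implies
$$R_{ii}/p_i\le6\big(\sqrt{a_i+R_{ii}}-\sqrt{a_i}\big).$$
Summing over $i$ and over the phase, (9) gives $m\sum_{\text{phase}}\delta\le6A$. By (7), (9) and $N_{ii}\le1$,
$$\sum_{\text{phase}}\langle R,N\rangle\le6m\sum_{\text{phase}}\delta\le36A .$$
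On the other hand, take $a$ just before the reset, and let $D_u=\Sigma+N$. By Cauchy–Schwarz,
$$\sum_{\text{phase}}\langle R,D_u\rangle=\sum_iu_i(a_i-\gamma^2)\ge\sum_iu_i(\sqrt{a_i}-\gamma)^2\ge\frac{A^2}{3b}\ge37A .$$
Subtracting proves (10).

**Final bound.** The potential is nonnegative. At the end, $\operatorname{tr}M\le\gamma T$, so choosing $\pi=\sqrt a$ shows that $\Phi\le m\log(1+T)+4m$. The sum of all matrices $R$ is dominated by the sum of $J_t$ over the update rounds. Hence, for every fixed $(\Sigma,N)\in\mathcal C$,
$$\frac16\sum_{\text{updates}}\chi_t\le4\sum_{\text{updates}}\langle J_t,\Sigma\rangle+m\big(4+\log(1+T)\big).$$
Given the past and $X_t$, round $t$ is an update with probability $\gamma$. Taking expectations and dividing by $\gamma$,
$$\mathbb EV_T\le\frac{30}b\,\mathbb E\sum_t\chi_t\le\frac{720}{n^2}\langle\mathbb EK,\Sigma\rangle+\frac{Cn\log(2T)}b .$$
The proof of Lemma 2, applied to vectors with Gram matrix $\mathbb EK$, gives a point of $\mathcal C$ with $\langle\mathbb EK,\Sigma\rangle\le n^2\bar\rho_b^{\,2}/b$. $\square$

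## E Lower Bound Proofs

**Proof of Theorem 12.** For the upper bound, replace $G_i$ by zero outside $J$, which does not increase $\rho_b$. Lemmas 2 and 4 with $s=15b$ give a design with at most $27b$ nonzero weights and variance at most $\rho_b^2/b$. Set its weights outside $J$ to zero.

For the lower bound, assume $\rho_r>0$. Put $\beta=b\log(en/b)$ and $\tau=\sqrt2\,n\rho_r/r$.

**Contracting the dominant directions.** Let $A\succ0$ minimize the coercive function
$$\frac2\tau\sum_i(G_i^\top AG_i)^{1/2}+\operatorname{tr}A-\log\det A,$$
and put $H_i=A^{1/2}G_i$. Multiplying the stationarity condition by $A^{1/2}$ on both sides gives
$$\frac1\tau\sum_{i:H_i\ne0}\frac{H_iH_i^\top}{\|H_i\|}=I-A.\tag{11}$$
In particular $A\preceq I$, so replacing $G_i$ by $H_i$ cannot increase any variance.

Let $\mu=\operatorname{tr}(I-A)=\sum_i\|H_i\|/\tau$. We claim that $\mu\ge r/2$. Otherwise, fewer than $r$ eigenvalues of $A$ are at most $\frac12$. The span $W$ of their eigenvectors satisfies $\operatorname{dist}(G_i,W)\le\sqrt2\|H_i\|$. This gives $n\rho_r\le\sqrt2\tau\mu<n\rho_r$, a contradiction.

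For a unit vector $y$, Cauchy–Schwarz and (11) give $(\sum_i|\langle H_i,y\rangle|)^2\le\tau\mu\cdot\tau$. Therefore
$$\Big\|\sum_{i\in J}H_i\Big\|^2\le\tau^2\mu\qquad\text{for all }J\subseteq[n].\tag{12}$$

**Choosing the subset.** For $|S|=b$, let $\Pi_S$ project onto the span of $\{H_i:i\in S\}$. Let $h$ be a standard Gaussian vector. Each $\|\Pi_Sh\|$ is a $1$-Lipschitz function of $h$ with mean at most $\sqrt b$. There are at most $e^\beta$ sets $S$, so Gaussian concentration gives
$$\mathbb E\max_S\|\Pi_Sh\|\le(1+\sqrt2)\sqrt\beta .$$
On the other hand, $\mathbb E\sum_i\langle H_i,h\rangle_+=\tau\mu/\sqrt{2\pi}$. Since $2\pi(1+\sqrt2)^2<37$, there is a vector $h$ such that $J=\{i:\langle H_i,h\rangle>0\}$ satisfies
$$\sum_{i\in J}\langle H_i,h\rangle>\frac{\tau\mu}{\sqrt{37\beta}}\max_S\|\Pi_Sh\| .$$

**Final bound.** Let $w$ have mean $\mathbf 1_J$ and at most $b$ nonzero entries. The vector $Z=\sum_iw_iH_i$ always lies in the range of some $\Pi_S$. Thus
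$$\sum_{i\in J}\langle H_i,h\rangle=\mathbb E\langle Z,h\rangle\le\mathbb E\|Z\|\cdot\max_S\|\Pi_Sh\| ,$$
and so $\mathbb E\|Z\|^2\ge\tau^2\mu^2/(37\beta)$. By (12) and $\mu\ge r/2\ge74\beta$,
$$\langle K,\operatorname{Cov}w\rangle\ge\mathbb E\|Z\|^2-\|\mathbb EZ\|^2\ge\tau^2\mu\Big(\frac\mu{37\beta}-1\Big)\ge\frac{\tau^2r}2=\frac{n^2\rho_r^2}r.\qquad\square$$
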